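# Sublinear-Time Multi-Query Detection of Cohesive Communities Beyond the Quadratic Conductance Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given query nodes of unknown membership, one would like to tell which of them share a community without reading the communities. Known sublinear-time methods compare memoryless random walks, and they need the outer conductance $\phi$ to be below the square of the inner conductance $\psi$. We show that mutual reinforcement among walkers removes this quadratic requirement for cohesive communities. A partition is cohesive with factor $\alpha$ if $\phi\le\psi/\alpha$ and every set holding at most half the volume of its part has at least $\alpha$ times as many edges to the rest of that part as to other parts. Let $m$ be the volume of the graph, fix $r\ge1$, and let $\alpha$ exceed a large constant times $\log^2m+\psi^{-1/(2r-1)}\log m$. Using neighbor probes and random edge samples, we decide whether two nodes share a community in time $m^{1-2^{-r}}(\psi^{-1}\log m)^{O(r)}$. With high probability the answer is correct for all pairs, boundary nodes included. Hence $\phi$ may be as large as $\psi^{1+\varepsilon}/\mathrm{polylog}\,m$ while the time remains polynomially sublinear, provided $1/\psi$ is at most a small power of $m$ that depends on $\varepsilon$. We also exhibit cohesive graphs on which thresholding the distance between memoryless walks fails for every distribution of walk lengths.**

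## I. Introduction

Bian et al. [1] studied local community detection for query nodes that may come from different communities. Their method, MRW, starts a walker at each query and lets walkers with similar visiting histories reinforce each other. They argued, with experimental support, that reinforcement reveals which queries belong together and reduces the bias of a walker toward its starting node. We ask whether reinforcement can provably achieve something that independent walkers do not.

The existing theory has two limitations. Methods that group queries in sublinear time compare memoryless walks [2]–[7]. Such a walk may need about $1/\psi^2$ steps to cross a community, and it typically leaves after $1/\phi$ steps. These methods therefore require $\phi\ll\psi^2$, and they may misclassify a fraction of the nodes. Flow-based methods avoid the quadratic requirement [9], [10], but they read the whole community.

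We overcome both limitations for communities that satisfy the smoothness condition of Wang et al. [9] with a sufficiently large factor. In our model every node has a walker. When the walkers at the two ends of an edge have similar score vectors, the edge is *reinforced*. In later rounds, walkers cross reinforced edges quickly and rarely stop on them. The reinforced edges thus form a memory shared by all walkers. This rule differs from the update in [1], about which we make no claim.

We prove three results.

1. Under the hypotheses in the abstract, $r-1$ rounds remove the query bias. All nodes of a community obtain nearly the same score vector, concentrated on that community (Theorem 1).
2. These rounds can be simulated in sublinear time (Theorem 2). Each round is a multi-query problem for the preceding one, and its queries share their work.
3. On some cohesive graphs with $\alpha\ll1/\psi$, the same comparison without reinforcement fails for every distribution of walk lengths (Proposition 1).

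The table gives the first cases. It omits logarithms, and powers of $1/\psi$ in the time. Its first row is the familiar regime.

| Rounds | Cohesion factor $\alpha$ | Outer conductance $\phi$ | Time |
|---|---|---|---|
| 0 | $\psi^{-1}$ | $\psi^2$ | $m^{1/2}$ |
| 1 | $\psi^{-1/3}$ | $\psi^{4/3}$ | $m^{3/4}$ |
| 2 | $\psi^{-1/5}$ | $\psi^{6/5}$ | $m^{7/8}$ |

The number and sizes of the communities are otherwise unrestricted. Cohesion is a real restriction, however. It forces boundary nodes to have degree above $\alpha$, so our results do not settle the quadratic gap for constant-degree graphs. Our time bounds also refer to the whole graph, so they improve on reading the communities only when these are large.

Section II reviews earlier work. Section III defines and analyzes the model, and Section IV gives the algorithm. Section V examines two families of cohesive graphs, and Section VI concludes.

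## II. Related Work

**Sublinear clustering.** Comparing walks through their collisions goes back to Goldreich and Ron [2] and was developed for clustering in [3], [4]. For a constant number of clusters, the oracles of Gluch et al. [5] run in time about $n^{1/2+O(\phi/\psi^2)}$. Later work improves the dependence on the number of clusters [6] and on memory [7]. These algorithms do not need cohesion, but they need $\phi/\psi^2$ to be small. Arbitrary structure outside the target cluster is considered in [8]. We know of no published sublinear-time method that groups nodes exactly when $\phi$ is nearly linear in $\psi$.

**Flow-based local clustering.** The closest earlier result is capacity releasing diffusion [9]. It assumes versions of conditions (C1)–(C3) below for a single community $C$, with a polylogarithmic factor in (C3). From any seed it recovers $C$ approximately, in time $O(\mathrm{vol}(C)\log\mathrm{vol}(C)/\psi)$. Other nonlinear local diffusions appear in [10], [11]. We impose cohesion on both sides of each boundary, and for sublinear time we need a larger factor. In return the answers are exact and the community need not be read. Cohesion also resembles Bilu–Linial stability, under which exact polynomial-time algorithms are known for several cut problems [14], [15].

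**Sources of the techniques.** Harel and Koren [13] proposed, as a heuristic, to reweight edges repeatedly by the similarity of the walks at their endpoints. Our rounds act as a soft version of the contractions in an expander hierarchy [16]. Bounding the distance between neighboring walks by entropy is an established method; see [17]. Our estimator combines the push procedure [12] with forward walks, as in bidirectional PageRank estimation [18].

## III. The Reinforced Walk Model

Table I lists the main symbols.

**TABLE I. Symbols**

| Symbol | Meaning |
|---|---|
| $d(v)$, $\mathrm{vol}(T)$ | degree of $v$; total degree of $T$ |
| $n$, $m$ | number of nodes; $\mathrm{vol}(V)$ |
| $e(T,T')$ | number of edges between $T$ and $T'$ |
| $F$ | set of edges not yet reinforced |
| $w_e$, $\kappa_e$ | crossing rate and stopping rate of edge $e$ |
| $\mathbf x_u$ | score vector of the walker started at $u$ |
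| $\Delta(u,v)$ | total variation distance $\frac12\lVert\mathbf x_u-\mathbf x_v\rVert_1$ |

### A. Cohesive Communities

Let $G=(V,E)$ be a simple undirected graph without isolated nodes. Partition $V$ into *communities* $C_1,C_2,\dots$ and a possibly empty *background* $C_0$. A set $T\subseteq C_i$ is *minor* if $\mathrm{vol}(T)\le\mathrm{vol}(C_i)/2$. A *cross edge* joins different parts.

**Definition 1:** The partition is *$(\psi,\alpha)$-cohesive* if

- **(C1)** $e(T,C_i\setminus T)\ge\psi\,\mathrm{vol}(T)$ for all $i\ge1$ and all minor $T\subseteq C_i$;
- **(C2)** $e(C_i,V\setminus C_i)\le(\psi/\alpha)\,\mathrm{vol}(C_i)$ for all $i\ge0$;
- **(C3)** $e(T,V\setminus C_i)\le e(T,C_i\setminus T)/\alpha$ for all $i\ge0$ and all minor $T\subseteq C_i$.

If each node of a community has at most a $\psi/\alpha$ fraction of its edges leaving it, then (C1) implies (C2) and (C3) for that community.

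Assume that $m$ exceeds an absolute constant and that $1/m\le\psi\le1$. Put $\ell=10\ln m$, fix an integer $1\le r\le\ell$, and set

$$\xi=\ell+\psi^{-1/(2r-1)},\qquad \beta=10^4\ell\xi,\qquad \Lambda=\beta/\psi,\qquad \tau=10^4\ell\xi^2 .$$

Note that $\Lambda\le m^4$. Throughout Sections III and IV, the partition is $(\psi,\alpha)$-cohesive with

$$\alpha\ge1000\beta=10^7\,\ell\,\bigl(\ell+\psi^{-1/(2r-1)}\bigr).\tag{1}$$

We have not optimized the constants.

### B. A Single Walker

Given the set $F\subseteq E$ of unreinforced edges, define

$$(w_e,\kappa_e)=\begin{cases}(\Lambda,\;1+\Lambda/\tau)&\text{if }e\in F,\\(\Lambda^2,\;1)&\text{if }e\notin F.\end{cases}$$

Let $Z=2\Lambda^2$, so that $w_e+\kappa_e\le Z$. In each step, the walker picks a uniformly random edge $e$ at its current node. It crosses $e$ with probability $w_e/Z$, stops with probability $\kappa_e/Z$, and otherwise stays. The score vector $\mathbf x_u$ is the distribution of the stopping node of a walker started at $u$. For $F=E$ this is the usual random walk with restart.

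Let $\kappa(v)=\sum_{e\ni v}\kappa_e\ge d(v)$ and $a(v)=\sum_{e\ni v}(w_e+\kappa_e)\le Zd(v)$. Conditioning on the first crossing or stop gives

$$a(u)\,\mathbf x_u=\kappa(u)\mathbf 1_u+\sum_{v:\,uv\in E}w_{uv}\,\mathbf x_v.\tag{2}$$

Let $\mathbf L$ be the Laplacian with weights $w$, and let $\Gamma=(\mathrm{diag}(\kappa)+\mathbf L)^{-1}$. The matrix $\Gamma$ is symmetric, and (2) gives $\mathbf x_u(z)=\Gamma(u,z)\kappa(z)$. In particular, its entries lie in $[0,1]$.

For $g:V\to\mathbb R$, define

$$\mathcal D(g)=\sum_vd(v)g(v)^2,\qquad \mathcal K(g)=\sum_v\kappa(v)g(v)^2,\qquad \mathcal E(g)=\sum_{uv\in E}w_{uv}\bigl(g(u)-g(v)\bigr)^2 .$$

Every edge satisfies $1/w_e\le\tau\kappa_e/\Lambda^2$. Hence $\sum_{uv\in E}(g(u)+g(v))^2/w_{uv}\le2\tau\mathcal K(g)/\Lambda^2$, and Cauchy–Schwarz gives

$$\sum_{uv\in E}\bigl|g(u)^2-g(v)^2\bigr|\le\frac{\sqrt{2\tau\,\mathcal E(g)\,\mathcal K(g)}}{\Lambda}.\tag{3}$$

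**Lemma 1:** For every $F$ and $u$, the function $f=\Gamma(u,\cdot)$ satisfies $\mathcal E(\sqrt f)\le\ell/4$ and $\Lambda\sum_{yz\in E}|f(y)-f(z)|\le\beta$.

*Proof:* The function $f$ is positive on the connected component of $u$ and zero elsewhere. On that component, take the inner product of $(\mathrm{diag}(\kappa)+\mathbf L)f=\mathbf 1_u$ with $\ln f$:

$$\sum_{yz}w_{yz}\bigl(f(y)-f(z)\bigr)\ln\frac{f(y)}{f(z)}=\ln f(u)+\sum_z\kappa(z)f(z)\ln\frac1{f(z)} .$$

We have $f(u)\le1$ and $\sum_z\kappa(z)f(z)=1$. By Jensen's inequality, the right side is at most $\ln\sum_z\kappa(z)\le\ln(m(1+\Lambda))\le\ell$. The first claim follows from $(p-q)\ln(p/q)\ge4(\sqrt p-\sqrt q)^2$.

For the second claim, apply (3) to $\sqrt f$. Since $\mathcal K(\sqrt f)=1$, we obtain the bound $\sqrt{\tau\ell/2}\le\beta$. ■

The next lemma shows that every walker stays in its own part as long as no cross edge is reinforced. It does not matter which other edges are reinforced.

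**Lemma 2:** Suppose that $F$ contains all cross edges. Let $C$ be any part, let $u\in C$, and put $f=\Gamma(u,\cdot)$. Let $b(y)$ be the number of cross edges at $y$. Choose a median $\mu\ge0$ such that $\{y\in C:f(y)>\mu\}$ and $\{y\in C:f(y)<\mu\}$ are both minor. Then

$$\Lambda\mu\sum_{y\in C}b(y)\le0.002,\qquad \mathbf x_u(V\setminus C)\le\Lambda\sum_{y\in C}b(y)f(y)\le0.003 .$$

*Proof:* We have $\mu\,\mathrm{vol}(C)/2\le\sum_yd(y)f(y)\le1$. By (C2), the first quantity is at most $2\Lambda\psi/\alpha=2\beta/\alpha\le0.002$.

For $t\ge\mu$, the set $T_t=\{y\in C:f(y)>t\}$ is minor. By (C3) and Lemma 1,

$$\sum_{y\in C}b(y)(f(y)-\mu)_+=\int_\mu^\infty e(T_t,V\setminus C)\,dt\le\frac1\alpha\int_\mu^\infty e(T_t,C\setminus T_t)\,dt\le\frac{\beta}{\alpha\Lambda}.$$

Adding the two bounds gives $\Lambda\sum_{y\in C}b(y)f(y)\le0.003$.

Finally, sum the equation $(\mathrm{diag}(\kappa)+\mathbf L)f=\mathbf 1_u$ over $V\setminus C$. Cross edges have weight $\Lambda$, so

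$$\mathbf x_u(V\setminus C)=\Lambda\sum_{yz\in E,\;y\in C,\;z\notin C}\bigl(f(y)-f(z)\bigr)\le\Lambda\sum_{y\in C}b(y)f(y).\qquad■$$

### C. Mutual Reinforcement

Start with $F_0=E$. A subscript $j$ marks quantities defined by $F_j$. A *round of reinforcement* produces any set $F_{j+1}\subseteq F_j$ such that, for each $uv\in F_j$,

$$\Delta_j(u,v)\le\tfrac14\;\Rightarrow\;uv\notin F_{j+1},\qquad\Delta_j(u,v)\ge\tfrac34\;\Rightarrow\;uv\in F_{j+1}.\tag{4}$$

Edges between the two thresholds may be treated arbitrarily, which lets us use estimated distances.

If $F_j$ contains all cross edges, Lemma 2 gives $\Delta_j(u,v)\ge0.99$ whenever $u$ and $v$ lie in different parts. By induction, *no cross edge is ever reinforced*.

To measure progress, we show that neighboring walkers can seldom be dissimilar. The bound holds for every test function $g$, which is why our final guarantee covers every query.

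**Lemma 3:** For every $F$ and $g$,

$$J:=\sum_{uv\in E}w_{uv}\bigl(g(u)^2+g(v)^2\bigr)\Delta(u,v)^2\le\ell\,\mathcal K(g)+\tfrac12\ell^2\,\mathcal E(g).$$

*Proof:* Let $h(u)\in[0,\ln n]$ be the Shannon entropy of $\mathbf x_u$. A mixture $p=\sum_i\lambda_ip_i$ satisfies $H(p)=\sum_i\lambda_i\bigl(H(p_i)+\mathrm{KL}(p_i\Vert p)\bigr)$. Apply this identity to (2), drop the nonnegative term belonging to $\mathbf 1_u$, and use Pinsker's inequality:

$$2\sum_vw_{uv}\Delta(u,v)^2\le\kappa(u)h(u)+\sum_vw_{uv}\bigl(h(u)-h(v)\bigr).$$

Multiplying by $g(u)^2$ and summing over $u$ gives

$$2J\le(\ln n)\,\mathcal K(g)+\sum_{uv\in E}w_{uv}\bigl(g(u)^2-g(v)^2\bigr)\bigl(h(u)-h(v)\bigr).\tag{5}$$

Write $\Delta=\Delta(u,v)$. Fano's inequality, applied to an optimal coupling, gives $|h(u)-h(v)|\le\Delta\ln n+\Delta\ln(e/\Delta)$. We also have $\Delta\ln(1/\Delta)\le\Delta\ln\Lambda^2+\Lambda^{-2}$ and $\ln(en\Lambda^2)\le\ell$. Therefore

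$$|h(u)-h(v)|\le\ell\,\Delta(u,v)+\Lambda^{-2}.$$

By Cauchy–Schwarz and $w_{uv}\le\Lambda^2$, the last sum in (5) is at most

$$\ell\sqrt{2J\,\mathcal E(g)}+\mathcal D(g)\le J+\tfrac12\ell^2\mathcal E(g)+\mathcal K(g).$$

Substitute this into (5) and use $1+\ln n\le\ell$. ■

### D. Convergence

Each round sharply reduces the stopping rate contributed by unreinforced edges. After $r-1$ rounds, a walker is likely to leave any minor set before it stops.

**Lemma 4:** If $g$ is supported on a minor subset of a community, then $\mathcal K_{r-1}(g)\le0.005\,\mathcal E_{r-1}(g)/\ell$.

*Proof:* We omit the argument $g$. Every edge of $F_{j+1}$ has weight $\Lambda$ in round $j$ and satisfies $\Delta_j>1/4$. Lemma 3 gives

$$\mathcal K_{j+1}=\mathcal D+\frac\Lambda\tau\sum_{uv\in F_{j+1}}\bigl(g(u)^2+g(v)^2\bigr)\le\mathcal D+q\,\mathcal K_j+\frac{8\ell^2}\tau\,\mathcal E_j,$$

where $q=16\ell/\tau\le\xi^{-2}\le1/2$.

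Weights only increase, so $\mathcal E_j\le\mathcal E_{r-1}$ for $j\le r-1$. Moreover, $\mathcal K_0=(1+\Lambda/\tau)\mathcal D$ and

$$q^{r-1}\frac\Lambda\tau\le\frac1{\psi\,\xi^{2r-1}}\le1 .$$

Iterating the recursion and using $\xi\ge\ell$, we obtain

$$\mathcal K_{r-1}\le3\mathcal D+\frac{16\ell^2}\tau\mathcal E_{r-1}\le3\mathcal D+\frac{0.0016}{\ell}\,\mathcal E_{r-1}.\tag{6}$$

Integrating (C1) over the level sets of $g^2$ gives $\psi\mathcal D\le\sum_{uv\in E}|g(u)^2-g(v)^2|$. Since $\tau/\beta^2=10^{-4}/\ell$, inequality (3) yields

$$3\mathcal D\le\sqrt{0.0018\,\mathcal E_{r-1}\mathcal K_{r-1}/\ell}\le\tfrac12\mathcal K_{r-1}+\frac{0.0009}{\ell}\,\mathcal E_{r-1}.$$

Substituting into (6) proves the lemma. ■

**Theorem 1:** Suppose the partition is $(\psi,\alpha)$-cohesive and (1) holds. Perform any $r-1$ rounds that satisfy (4). For a community $C$, let $\pi_C$ be the probability distribution on $C$ proportional to $\kappa$. Then

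$$\tfrac12\lVert\mathbf x_u-\pi_C\rVert_1\le0.1\qquad\text{for every }u\in C.$$

Thus $\Delta(u,v)\le0.2$ for nodes of the same community, whereas $\Delta(u,v)\ge0.99$ for nodes of different parts.

*Proof:* The bound for different parts was shown after (4). Fix $u\in C$, and take $f,\mu,b$ from Lemma 2. Define $g_+=(\sqrt f-\sqrt\mu)_+$ and $g_-=(\sqrt\mu-\sqrt f)_+$ on $C$, and extend both by zero. Their supports are minor.

On an edge inside $C$, the squared differences of $g_+$ and $g_-$ add up to at most the squared difference of $\sqrt f$. On a cross edge at $y\in C$, they add up to at most $f(y)+\mu$. Lemmas 1 and 2 therefore give

$$\mathcal E(g_+)+\mathcal E(g_-)\le\frac\ell4+\Lambda\sum_{y\in C}b(y)\bigl(f(y)+\mu\bigr)\le\ell .$$

By Lemma 4, $\sum_{y\in C}\kappa(y)(\sqrt{f(y)}-\sqrt\mu)^2\le0.005$. By Lemma 2, $\mathbf x_u(V\setminus C)\le0.003$. So the unit vector $\sqrt{\mathbf x_u}$ has squared distance at most $0.008$ from the line spanned by the unit vector $\sqrt{\pi_C}$.

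Let $\sigma$ be the inner product of these two unit vectors. Then $1-\sigma^2\le0.008$, and Cauchy–Schwarz gives

$$\tfrac12\lVert\mathbf x_u-\pi_C\rVert_1\le\tfrac12\sqrt{(2-2\sigma)(2+2\sigma)}=\sqrt{1-\sigma^2}<0.1 .\qquad■$$

## IV. Algorithm

The algorithm knows $m$, $\psi$ and $r$. In unit time it can read a degree, read the $i$-th neighbor of a node, sample a uniformly random edge, or perform an arithmetic operation. It never writes down the sets $F_j$, and it determines the status of an edge only when needed.

### A. Comparing Score Vectors

Fix $F$, and for now count a membership test for $F$ as one operation. A *port* is a pair $(z,e)$ with $e\ni z$. There are $m$ ports, and a random edge sample yields a uniformly random port. A walker from $u$ stops at port $(y,e)$ with probability $\Gamma(u,y)\kappa_e$.

We recall the push procedure [12] with source $z$ and threshold $\rho$. Start with $p_z=0$ and $R_z=\mathbf 1_z$. While some node $v$ has $t:=R_z(v)>\rho d(v)$, do the following:

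1. Add $t/a(v)$ to $p_z(v)$.
2. Add $tw_{vy}/a(v)$ to $R_z(y)$ for every neighbor $y$.
3. Set $R_z(v)=0$.

Since $a(v)\Gamma\mathbf 1_v=\mathbf 1_v+\sum_yw_{vy}\Gamma\mathbf 1_y$, each push preserves the identity

$$\Gamma(u,z)=p_z(u)+\sum_yR_z(y)\,\Gamma(u,y)\qquad\text{for all }u.\tag{7}$$

A push at $v$ costs $O(d(v))$ and lowers the total residual by $t\kappa(v)/a(v)\ge\rho d(v)/Z$. The procedure therefore uses $O(Z/\rho)$ operations. At the end, the sum in (7) is at most $\rho\sum_yd(y)\Gamma(u,y)\le\rho$.

**Lemma 5:** There is $P=(\ell/\psi)^{O(1)}$ with the following property. For every $F$ and $1\le s\le m$, one can build a randomized data structure with $Pm/s$ operations that estimates any $\Delta(u,v)$ with $Ps$ operations. With probability at least $1-m^{-5}$, these costs hold and the error is at most $1/5$ for all pairs simultaneously.

*Proof:* Let $\eta=1/500$, and let $A$ be a large absolute constant. We use the following form of Bernstein's inequality. If independent terms in $[0,t]$ have total mean at most $M$, their sum is within $\eta M$ of its mean, except with probability $2e^{-\eta^2M/(3t)}$. Every application below has $M/t\ge A\ell$, and there are $m^{O(1)}$ applications. A union bound covers them all.

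*Layers.* We estimate

$$1-\Delta(u,v)=\sum_z\kappa(z)\min\{\Gamma(u,z),\Gamma(v,z)\}.$$

Let $\theta_i=2^{-i}/s$, and let $I=O(\ell)$ be the first index with $\theta_I\le\eta/(Zm)$. Define

$$\chi_0(t)=(t-\theta_0)_+,\qquad\chi_i(t)=\min\{(t-\theta_i)_+,\theta_i\}\quad(1\le i\le I).$$

These functions are nondecreasing and add up to $(t-\theta_I)_+$. Since $\sum_z\kappa(z)\le Zm$, the quantity $1-\Delta(u,v)$ is within $\eta$ of

$$\sum_{i=0}^I\ \sum_{\text{ports }(z,e)}\kappa_e\min\bigl\{\chi_i(\Gamma(u,z)),\chi_i(\Gamma(v,z))\bigr\}.\tag{8}$$

*Layer 0.* At query time, push from $u$ and from $v$ with threshold $\eta\theta_0$, and use $p_u,p_v$ in place of $\Gamma(u,\cdot),\Gamma(v,\cdot)$. This costs $O(Zs)$ and reveals $\kappa$ on the supports of $p_u$ and $p_v$. The approximations are from below and have error at most $\eta\theta_0$. They affect a term only if $\Gamma(u,z)\ge\theta_0$, so the total error is at most $\eta\sum_z\kappa(z)\Gamma(u,z)=\eta$.

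*Landmarks.* Put $Y=AZ\ell$. For each $i\ge1$, the preprocessing samples $N_i=\lceil Ym\theta_i\rceil\le2Ym\theta_i$ independent uniform ports, called landmarks. A landmark $(z,e)$ of layer $i$ has weight $\omega=m\kappa_e/N_i$, so $\omega\theta_i\le1/(A\ell)$.

In layers $i\ge1$ of (8), replace the sum over ports by the sum over landmarks, with $\omega$ in place of $\kappa_e$. By Bernstein's inequality, this changes (8) by at most $\eta$. For every $u$ we also have

$$\sum_{i\ge1}\ \sum_{\text{landmarks of layer }i}\omega\,\theta_i\,\mathbf 1[\Gamma(u,z)\ge\theta_i/2]\le5,\tag{9}$$

because the mean of this sum is at most $4\sum_z\kappa(z)\Gamma(u,z)=4$.

*Stored pushes.* Push from every landmark of layer $i$ with threshold $s\theta_i$. This costs $O(YZm/s)$ per layer. Discard the entries with $p_z(y)<\eta\theta_i$ and those with $R_z(y)<\eta\theta_id(y)$. This lowers the right side of (7) by at most $2\eta\theta_i$. Store the remaining entries in a dictionary indexed by $y$.

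Each dictionary list is short. By (7) and $\Gamma(y,y)\ge1/a(y)$, a stored entry at $y$ implies $\Gamma(y,z)\ge\eta\theta_i/Z$. At most $Z/(\eta\theta_i)$ ports have this property. By Bernstein's inequality, every list has $O(YZ)$ entries per layer.

*Walkers.* For a queried node $u$, run $\lceil As\ell\rceil$ independent walkers. With the required probability, each stops within $O(Z\ell)$ steps. For a landmark at $z$ in layer $i$, let $\hat\Gamma(u,z)$ be $p_z(u)$ plus the average of $R_z(y)/(d(y)\kappa_e)$ over the stopping ports $(y,e)$. Only stored entries are used, so the dictionary yields all nonzero estimates.

The mean of this estimate is the right side of (7) after discarding. Each walker contributes at most $\theta_i/(A\ell)$. Hence

$$|\hat\Gamma(u,z)-\Gamma(u,z)|\le3\eta\max\{\theta_i,\Gamma(u,z)\}.$$

Replacing $\Gamma$ by $\hat\Gamma$ leaves $\chi_i$ unchanged if $\Gamma<\theta_i/2$ or $\Gamma\ge3\theta_i$. Otherwise it changes $\chi_i$ by at most $9\eta\theta_i$. By (9), applied to $u$ and to $v$, the resulting total error is at most $90\eta$.

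The errors add up to at most $93\eta<1/5$. The costs are as claimed because $Z,Y,I\le(\ell/\psi)^{O(1)}$. ■

### B. Nesting the Rounds

Algorithm 1 applies Lemma 5 once per round. Status tests become more expensive from round to round, so later rounds use fewer landmarks.

> **Algorithm 1: Reinforced walks in sublinear time**
>
> **Input:** $m,\psi,r$, and a parameter $1\le B\le m^{2^{-r}}$.
>
> **Preprocessing:** For $j=0,\dots,r-1$, build the structure of Lemma 5 for $F_j$ with $s_j=B^{2^j}$. Write $\hat\Delta_j$ for its estimates.
>
> **Edge status:** Every edge lies in $F_0$. An edge $uv$ lies in $F_{j+1}$ exactly when $uv\in F_j$ and $\hat\Delta_j(u,v)\ge1/2$. Evaluate this recursively on demand. The walkers of a node in round $j$ are run once, and their stopping ports are stored.
>
> **Test$(u,v)$:** Accept exactly when $\hat\Delta_{r-1}(u,v)<1/2$.

**Theorem 2:** Suppose the partition is $(\psi,\alpha)$-cohesive and (1) holds. With probability at least $1-1/m$, all of the following hold.

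- Preprocessing takes time $(m/B)\,(\ell/\psi)^{O(r)}$.
- Each test takes time $B^{2^r-1}(\ell/\psi)^{O(r)}$.
- For all $u\notin C_0$ and $v\in V$, Test$(u,v)$ accepts if and only if $v$ lies in the community of $u$.

In particular, $B=m^{2^{-r}}$ decides a pair in total time $m^{1-2^{-r}}(\ell/\psi)^{O(r)}$.

*Proof:* Regard the random bits of every node's walkers in every round as drawn in advance. Then $F_j$ is determined by the randomness of rounds $0,\dots,j-1$, regardless of the order in which edges are examined. Conditional on that randomness, Lemma 5 applies to round $j$.

Thus all $r$ structures succeed with probability at least $1-rm^{-5}\ge1-1/m$. On this event, every estimate has error at most $1/5$, so the sets $F_j$ satisfy (4). Theorem 1 then gives correctness for all the stated pairs.

Let $T_j$ bound the time for a status test in $F_j$, with $T_0=1$. Then $T_{j+1}\le T_j+Ps_jT_j$, and hence

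$$T_j\le(2P)^jB^{2^j-1}.$$

Building structure $j$ takes time at most $(Pm/s_j)T_j\le(2P)^{j+1}m/B$. A final test takes time at most $Ps_{r-1}T_{r-1}\le(2P)^rB^{2^r-1}$. ■

### C. Grouping Queries and Listing Communities

**Corollary 1:** For a $(\psi,\alpha)$-cohesive partition, each of the following holds with probability at least $1-1/m$.

1. Assume (1). Let $S$ queries outside the background lie in at most $k$ communities, where $k$ is given and $Sk\le m$. They can be grouped exactly in total time $(Sk)^{2^{-r}}m^{1-2^{-r}}(\ell/\psi)^{O(r)}$.
2. Assume (1). After preprocessing, any community $C$ can be listed exactly from any of its nodes with $\mathrm{vol}(C)$ tests.
3. Assume only $\alpha\ge2\cdot10^7\ell^2$. In time $m(\ell/\psi)^{O(1)}$, one can compute a partition of $V$ that has every community as a part.

*Proof:* For item 1, test each query against one representative of each group found so far, and take $B=(m/(Sk))^{2^{-r}}$.

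For item 2, note that (C1) makes $C$ connected. Run breadth-first search from the query, and expand only the nodes that pass the test against it.

For item 3, take $r=\lceil\log_2(2/\psi)\rceil$, so that $\xi\le2\ell$ and (1) holds. Apply Lemma 5 with $s=1$ to every edge in every round, and store each $F_j$ explicitly. This takes time $O(rmP)$. Output the connected components formed by the edges that pass the final test. ■

## V. Case Studies

We examine two families analytically. The first separates reinforced from memoryless walks. The second shows that random noise produces cohesion.

### A. Failure of Memoryless Walks

Call a score vector *memoryless* if it is the endpoint distribution of a lazy simple random walk whose length $t$ is drawn independently from a fixed distribution. This includes personalized PageRank and the heat kernel.

**Proposition 1:** Let $\alpha\ge1$, let $L\ge100\alpha$ be even, and put $\psi=1/(4L)$. There are arbitrarily large graphs with a $(\psi,\alpha)$-cohesive partition $C_1,C_2$ and nodes $u,v\in C_1$, $u'\in C_2$, such that $\Delta(u,u')\le\Delta(u,v)$ for every memoryless score.

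*Proof:* Let $D=2\lceil2\alpha L\rceil$. Take a $D$-regular expander $X$ on $N$ nodes in which every set $T$ of at most $N/2$ nodes has at least $D|T|/10$ leaving edges. Random regular graphs provide these for arbitrarily large $N$.

The nodes are the triples $(i,x,c)\in\mathbb Z_L\times V(X)\times\{1,2\}$, where $c$ names the community. Join $(i,x,c)$ to $(i',y,c)$ if $xy\in E(X)$ and $i'-i\in\{-1,0,1\}$. Also join $(i,x,1)$ to $(i,x,2)$. Every node has degree $d=3D+1\le13\alpha L$.

Let a minor set $T$ have $t_i$ nodes in layer $i$. If every $t_i\le3N/4$, at least $D|T|/30$ edges leave $T$ within the layers. Otherwise some $t_i>3N/4$ and some $t_j\le N/2$. Then at least $D\sum_i|t_i-t_{i+1}|\ge DN/2\ge D|T|/L$ edges leave $T$ between layers. This proves (C1). Each node has one cross edge and $1/d\le\psi/\alpha$, so (C2) and (C3) follow.

Let $u=(0,x,1)$, $v=(L/2,x,1)$ and $u'=(0,x,2)$. A lazy step can be generated so that, with probability $1/d$, it resamples $c$ uniformly. Coupling the walks gives $\Delta(u,u')\le\mathbb E\,(1-1/d)^t$.

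The function $\cos(2\pi i/L)$ is an eigenfunction of the lazy walk, with eigenvalue

$$1-\frac Dd\Bigl(1-\cos\frac{2\pi}L\Bigr)\ge1-\frac7{L^2}\ge1-\frac1d .$$

It is bounded by $1$ in absolute value, and it equals $1$ at $u$ and $-1$ at $v$. Hence $\Delta(u,v)\ge\mathbb E\,(1-1/d)^t$. ■

No distance threshold groups these three queries correctly. The same graphs satisfy (1) with $r=2$ when $\alpha=L/100$ and $L$ exceeds a large constant times $\log^2m$. One round of reinforcement then groups all nodes correctly.

### B. Arbitrary Communities with Random Cross Edges

**Proposition 2:** Let $\alpha\ge3$ and $\lambda\ge100\alpha\ln n$. Take disjoint graphs $H_1,H_2,\dots$ with $n$ nodes in total. Suppose each is $\lambda$-edge-connected, has conductance at least $4\psi$, and has volume at least $\lambda/\psi$. Add cross edges independently, with any probabilities such that the expected number added at each node is at most $\psi/(6\alpha)$ times its original degree. With probability at least $1-1/n$, the resulting partition is $(\psi,\alpha)$-cohesive.

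*Proof:* Write $\mathrm{vol}'$ for the original volume and $b(T)$ for the number of cross edges at $T$. We use the Chernoff bound $\Pr[b(T)\ge t]\le2^{-t}$, valid for $t\ge6\,\mathbb E\,b(T)$. Applied to $T=H_i$ with $t=\psi\,\mathrm{vol}'(H_i)/\alpha\ge100\ln n$, it gives (C2).

A nonempty $T\subseteq H_i$ with $\mathrm{vol}'(T)\le\frac23\mathrm{vol}'(H_i)$ has an internal cut of size $c\ge\max\{\lambda,\,2\psi\,\mathrm{vol}'(T)\}$. Thus $b(T)\le c/\alpha$, except with probability $2^{-c/\alpha}$.

For each integer $j\ge1$, a $\lambda$-edge-connected graph on at most $n$ nodes has at most $n^{2j}$ cuts of size at most $j\lambda$ [19]. So each $H_i$ has at most $2n^{4c/\lambda}$ such sets with cut size $c$. The probability that any of them fails is at most

$$2n\sum_{\lambda\le c\le n^2}n^{4c/\lambda}\,2^{-c/\alpha}\le2n^{-47}.$$

If none fails, the bound for singletons gives $\mathrm{vol}\le\frac43\mathrm{vol}'$. Every nonempty minor set is then among the sets just considered. This proves (C3), and (C1) follows from $c\ge2\psi\,\mathrm{vol}'(T)\ge\psi\,\mathrm{vol}(T)$. ■

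## VI. Conclusion

For cohesive communities, a constant number of rounds of reinforcement lowers the required cohesion factor from about $1/\psi$ to any fixed power $\psi^{-\varepsilon}$, up to logarithms. The resulting score vectors nearly forget their starting nodes, so every query is classified correctly. When $1/\psi$ is a small enough power of $m$, the rounds can be simulated in sublinear time.

We have not determined whether (C3) can be dropped if a few errors are allowed, whether the exponent $1-2^{-r}$ can be lowered to $1/2$, or whether $m$ can be replaced by the volume of the queried communities.
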